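# Admissible corrections for the winner's curse in Mendelian randomization: logistic instrument selection and a sign-screened inverse variance weighted estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The bivariate rerandomized inverse variance weighted (BRIVW) estimator rests on a pair of Rao–Blackwellized association estimates that have minimum variance among those unbiased after instrument selection. However, no other function of the summary statistics is unbiased, so this property does not show that the pair is accurate. We ask whether it is admissible under post-selection mean squared error. For exposure-based selection rules satisfying a mild growth condition, the pair is admissible if and only if the reciprocal of the selection probability is a normal location mixture. Gaussian randomization fails this condition at every positive threshold and noise level. The rules that are admissible for both selected and discarded variants are exactly those whose log-odds is quadratic in the z-score, with second derivative at most one in absolute value. The defect also affects causal estimation. Deleting the variants whose corrected exposure estimate has changed sign keeps the BRIVW estimating equation exactly unbiased and never increases the asymptotic variance. At the recommended tuning values, it reduces that variance more than ninefold in the weak instrument limit.

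*Keywords:* admissibility, Mendelian randomization, randomized selection, Tweedie's formula, winner's curse

## 1. Introduction

Mendelian randomization (MR) estimates the effect of an exposure on an outcome by using single nucleotide polymorphisms (SNPs) as instruments. One genome-wide association study often serves both to choose the instruments and to measure their strength. The estimates for the chosen SNPs are then exaggerated, which is the winner's curse.

Ma, Wang, and Wu (2023) removed this bias by adding Gaussian noise before selection and Rao–Blackwellizing afterwards. Their construction descends from unbiased estimation in two-stage designs (Cohen and Sackrowitz 1989; Bowden and Dudbridge 2009). Liu et al. (2026) showed that sample structure carries the bias to the outcome estimate, and their BRIVW estimator corrects both sides. Randomized selection, with Gaussian or logistic noise, is also a standard device in selective inference (Tian and Taylor 2018).

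The corrected estimates are justified by their minimum variance among unbiased estimators, yet they can behave strangely. With the tuning values of Liu et al. (2026), a selected SNP with z-score $3.06$ receives the corrected value $-1.69$. Can these estimates be improved at every parameter value? If so, is that the price of unbiasedness, or the result of choosing the wrong noise?

Earlier work settles parts of this question. In exponential families, admissible estimators of the natural parameter are generalized Bayes (Berger and Srinivasan 1978), and the unbiased estimator is dominated in three or more dimensions (Hudson 1978). Unbiased estimators can be Bayes under improper priors (Bickel and Mallows 1988). Brown (1971) gave admissibility criteria for normal means without selection. Closest to our setting, Masihuddin and Misra (2022) obtained dominating estimators in a two-arm drop-the-losers trial, with risk averaged over the identity of the winner. We know of no result that identifies the selection rules with an admissible unbiased correction.

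We give a necessary and sufficient condition on the selection rule, which covers the critical bivariate case. It excludes all nontrivial Gaussian randomizations and leads to a logistic rule with a simpler correction. We also modify BRIVW so that its asymptotic variance is never larger and can be much smaller.

Sections 2 and 3 set out the model and review BRIVW. Section 4 states the results, Section 5 evaluates them at the recommended tuning values, and Section 6 discusses their limits. Proofs are in the appendices.

## 2. Notation and Assumptions

Let $\gamma_j$ and $\Gamma_j$ be the associations of SNP $j$ with the exposure and the outcome. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Assumption 1.** The pairs $(\hat\gamma_j,\hat\Gamma_j)$ are independent and bivariate normal with means $(\gamma_j,\Gamma_j)$, known standard errors $(\sigma_{\hat\gamma_j},\sigma_{\hat\Gamma_j})$, and known correlation $\rho\in(-1,1)$.

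The variables
$$
X_j=\frac{\hat\gamma_j}{\sigma_{\hat\gamma_j}},\qquad
W_j=\frac{\hat\Gamma_j/\sigma_{\hat\Gamma_j}-\rho X_j}{\sqrt{1-\rho^2}}
$$
are then independent normals with unit variance. Denote their means by $\mu_j$ and $\omega_j$.

**Assumption 2.** Given the data, SNPs enter the selected set $\mathcal S$ independently, with probabilities $q(X_j)$. The rule $q:\mathbb R\to(0,1]$ is continuously differentiable, and $|q'(x)/q(x)|\le C(1+|x|)^K$ for some constants $C$ and $K$.

All expectations below are conditional on selection. We omit $j$ when discussing one SNP.

An estimator of $\gamma$, of $\Gamma$, or of the pair, based on the data for that SNP, is *admissible* if no competitor has risk at most as large for all $(\gamma,\Gamma)\in\mathbb R^2$ and smaller for some. The loss is squared error for a scalar and any positive definite quadratic form for the pair. By Jensen's inequality, competitors gain nothing by using the selection noise.

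A finite function $f$ is a *normal mixture* if
$$
f(x)=\int\phi(x-m)\,F(dm)
$$
for a nonnegative measure $F$, which may have infinite mass.

The last assumption is needed only for estimating the causal effect $\beta$.

**Assumption 3.** We have $\Gamma_j=\beta\gamma_j+\alpha_j$, with $\beta$ and $\rho$ fixed and the $\gamma_j$ nonrandom. The $\alpha_j$ have mean zero and are independent of one another, the estimation errors, and the selection noise. The moments $\mathbb E|\alpha_j/\sigma_{\hat\Gamma_j}|^3$ are uniformly bounded. The ratios $r_j=\sigma_{\hat\gamma_j}/\sigma_{\hat\Gamma_j}$ are bounded away from zero and infinity.

## 3. Overview of the BRIVW Estimator

BRIVW selects a SNP when $|X+Z|>\lambda$, where $Z\sim N(0,\eta^2)$. Its rule is
$$
q_{\lambda,\eta}(x)=\Phi\Big(\frac{x-\lambda}{\eta}\Big)+\Phi\Big(\frac{-x-\lambda}{\eta}\Big),
$$
with recommended values $\lambda=4.06$ and $\eta=0.5$. The corrected estimates of Liu et al. (2026) can be written as
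$$
\hat\gamma_{\rm RB}=\sigma_{\hat\gamma}\,\delta(X),\qquad
\hat\Gamma_{\rm RB}=\sigma_{\hat\Gamma}\big\{\rho\,\delta(X)+\sqrt{1-\rho^2}\,W\big\},\qquad
\delta(x)=x-\frac{q'(x)}{q(x)}. \tag{1}
$$

We use (1) for any rule $q$. After selection, $X$ has density $p_\mu(x)\propto\phi(x-\mu)q(x)$ and remains independent of $W$. Since $p_\mu'=-(\delta-\mu)p_\mu$, integration by parts gives the identity of Hudson (1978):
$$
\mathbb E[\{\delta(X)-\mu\}g(X)]=\mathbb E[g'(X)]\quad\text{for Lipschitz } g. \tag{2}
$$
Taking $g=1$ shows that (1) is unbiased. By completeness of the exponential family, it is the only unbiased function of $(X,W)$.

For smooth $q$, the variance and covariance corrections are $\sigma_{\hat\gamma}^2\delta'(X)$ and $\rho\sigma_{\hat\gamma}\sigma_{\hat\Gamma}\delta'(X)$. Put
$$
N_j=\frac{\hat\gamma_{j,\rm RB}\hat\Gamma_{j,\rm RB}-\rho\sigma_{\hat\gamma_j}\sigma_{\hat\Gamma_j}\delta'(X_j)}{\sigma_{\hat\Gamma_j}^2},\qquad
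D_j=\frac{\hat\gamma_{j,\rm RB}^2-\sigma_{\hat\gamma_j}^2\delta'(X_j)}{\sigma_{\hat\Gamma_j}^2}.
$$
The BRIVW estimator and its variance estimator are
$$
\hat\beta=\frac{\sum_{j\in\mathcal S}N_j}{\sum_{j\in\mathcal S}D_j},\qquad
\widehat V=\frac{\sum_{j\in\mathcal S}(N_j-\hat\beta D_j)^2}{(\sum_{j\in\mathcal S}D_j)^2}. \tag{3}
$$

## 4. Methods

### 4.1 Admissibility of the bivariate correction

Admissibility of (1) depends only on the selection rule.

**Theorem 1.** *Under Assumptions 1–2, the following are equivalent.*

1. *The function $1/q$ is a normal mixture.*
2. *The estimator $\hat\gamma_{\rm RB}$ is admissible for $\gamma$.*
3. *The pair $(\hat\gamma_{\rm RB},\hat\Gamma_{\rm RB})$ is admissible for $(\gamma,\Gamma)$.*

*If $\rho\ne0$, they are also equivalent to admissibility of $\hat\Gamma_{\rm RB}$ for $\Gamma$. When they fail, there is a compactly supported Lipschitz function $g$ such that replacing $\delta$ by $\delta-g$ in (1) strictly lowers each of these risks at every parameter value.*

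Appendix A contains the proof. When $f=1/q$ is a normal mixture, $\delta=x+f'/f$ is Tweedie's formula for the posterior mean of $\mu$ under the prior $F$, and $\delta'>0$ is the posterior variance. Efron (2011) studied that formula as a Bayesian remedy for selection bias. If SNPs are selected with probability $1/f$, it is also exactly unbiased at every fixed effect size.

### 4.2 Inadmissibility under Gaussian randomization

No choice of selection region repairs Gaussian noise.

**Theorem 2.** *Let $q(x)=\Pr(x+Z\in A)$, where $Z\sim N(0,\eta^2)$ and $\eta>0$. Suppose that the Borel set $A$ and its complement both have positive Lebesgue measure. Then Assumption 2 holds and $1/q$ is not a normal mixture. In particular, the BRIVW association estimates are inadmissible for every $\lambda>0$ and $\eta>0$, in each sense covered by Theorem 1.*

The proof is in Appendix B.1.

**Remark.** In a two-stage trial with known variances, the first-stage estimate is the pooled estimate plus independent Gaussian noise. Given the other arms, selecting the best arm corresponds to $A=(t,\infty)$, where $t$ is the best competing first-stage estimate. If $g$ is the improvement for $t=0$, then $g(x-t)$ works for any $t$, by translation. Hence the estimator of Cohen and Sackrowitz (1989) is inadmissible for any number of arms greater than one, even conditionally on which arm wins.

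### 4.3 Logistic instrument selection

Analyses with several exposures may also need corrected estimates for SNPs that were not selected for a given trait (Lyu et al. 2023). Those estimates are given by (1) with $1-q$ in place of $q$. Requiring admissibility on both sides leaves only three parameters.

**Theorem 3.** *Suppose that $q$ and $1-q$ satisfy Assumption 2. The unbiased pair is admissible both given selection and given non-selection if and only if*
$$
\log\frac{q(x)}{1-q(x)}=a+bx+\frac c2x^2\qquad\text{with } a,b\in\mathbb R,\quad |c|\le1 .
$$

The proof is in Appendix B.2. Invariance to allele coding requires $b=0$. For a given threshold, the steepest remaining rule is
$$
q^*_\lambda(x)=\frac1{1+\exp\{(\lambda^2-x^2)/2\}}.
$$
It selects a SNP when $X^2+2L>\lambda^2$, with $L$ standard logistic. Writing $q^*=q_\lambda^*(X)$, the corrections become
$$
\hat\gamma_{\rm RB}=q^*\hat\gamma,\qquad
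\hat\Gamma_{\rm RB}=\hat\Gamma-\rho\sigma_{\hat\Gamma}X(1-q^*),\qquad
\delta'(X)=q^*+X^2q^*(1-q^*).
$$
Thus multiplying the exposure estimate by its selection probability removes the winner's curse exactly.

This rule remains extremal when admissibility is required only for selected SNPs. Let $\pi_0(q)=\int\phi q$ be the probability of selecting a null SNP.

**Theorem 4.** *Let $\mathcal Q_\lambda$ be the set of even rules, nondecreasing in $|x|$, that satisfy Assumption 2, yield an admissible pair, and have $\pi_0(q)\le\pi_0(q^*_\lambda)$. As $\lambda\to\infty$,*
$$
\pi_0(q^*_\lambda)\sim2\lambda\phi(\lambda)
\qquad\text{and}\qquad
\sup_{q\in\mathcal Q_\lambda}\ \sup_x\ \{q(x)-q^*_\lambda(x)\}\to0 .
$$

The proof is in Appendix B.3. A hard threshold at $\lambda$ has $\pi_0\sim2\phi(\lambda)/\lambda$. An admissible unbiased correction therefore costs a factor of about $\lambda^2$ in null selections.

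### 4.4 The sign-screened BRIVW estimator

We now return to the causal effect. Call a rule *regular* if it is even, bounded away from zero, and twice continuously differentiable with bounded first and second derivatives. Both $q_{\lambda,\eta}$ and $q_\lambda^*$ are regular. Define
$$
I_j=\mathbf 1\{\hat\gamma_j\hat\gamma_{j,\rm RB}>0\},\qquad
\delta^+(x)=\delta(x)\,\mathbf 1\{x\delta(x)>0\}.
$$

For an even rule with an admissible correction, $\delta$ is odd and increasing, so $I_j=1$ almost surely. For the Gaussian rule, Mills' inequality gives
$$
\delta'(0)=1-\frac{\lambda\,\phi(\lambda/\eta)}{\eta^3\,\Phi(-\lambda/\eta)}<1-\frac{\lambda^2}{\eta^4}. \tag{4}
$$
Signs are therefore reversed with positive probability whenever $\lambda\ge\eta^2$.

Deleting the reversed SNPs is a second, nonrandomized selection step. It creates no bias in the estimating equation, because the cut is made where $\delta$ vanishes.

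**Lemma 1.** *Under Assumptions 1–2 with a regular rule, $\delta^+$ has mean squared error no larger than $\delta$ at every $\mu$. If Assumption 3 also holds, then*
$$
\mathbb E[I_j(N_j-\beta D_j)]=0,\qquad
\mathbb E[I_jD_j]\ge\mathbb E[D_j]=r_j^2\mu_j^2 .
$$

The *sign-screened estimator* $\hat\beta^+$ and its variance estimator $\widehat V^+$ are defined by (3), with the sums restricted to SNPs having $I_j=1$. Let $n=|\mathcal S|$ and $\kappa=n^{-1}\sum_{\mathcal S}\mu_j^2$, and put
$$
V=\frac{\sum_{\mathcal S}\mathbb E(N_j-\beta D_j)^2}{(\sum_{\mathcal S}\mathbb ED_j)^2},\qquad
V^+=\frac{\sum_{\mathcal S}\mathbb E[I_j(N_j-\beta D_j)^2]}{(\sum_{\mathcal S}\mathbb E[I_jD_j])^2}.
$$

**Theorem 5.** *Suppose that Assumptions 1–3 hold with a fixed regular rule. Condition on a sequence of selected sets with $n\to\infty$, $\kappa\sqrt n\to\infty$, and $\max_{\mathcal S}\mu_j^2/\sum_{\mathcal S}\mu_j^2\to0$.*

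1. *The estimator $\hat\beta$ is consistent, $\widehat V/V\xrightarrow{p}1$, and $\widehat V^{-1/2}(\hat\beta-\beta)\xrightarrow{d}N(0,1)$. The same holds for $(\hat\beta^+,\widehat V^+,V^+)$.*
2. *We always have $V^+\le V$. The inequality is strict for $q_{\lambda,\eta}$ when $\lambda\ge\eta^2$.*
3. *For $q_{\lambda,\eta}$, if also $\max_{\mathcal S}|\mu_j|\to0$, then for every $a>0$,*
$$
\liminf\frac V{V^+}\ \ge\
\left[\frac{\Phi\{(a-\lambda)/\eta\}\,\{a\phi(a)+\Phi(-a)\}}{\Phi(-\lambda/\sqrt{1+\eta^2})}\right]^2. \tag{5}
$$

Lemma 1 and Theorem 5 are proved in Appendix C. For $\hat\beta$ with Gaussian noise, part 1 is due to Liu et al. (2026). Here it extends, under their strength condition, to sign screening and to logistic selection. Setting $\rho=0$ gives the same improvement for the estimator of Ma, Wang, and Wu (2023).

The gain has no upper limit. With $a=\lambda/(1+\eta^2)$, Mills' ratio shows that the right side of (5) is asymptotic to $\lambda^2/\{2\pi\eta^2(1+\eta^2)\}$ as $\lambda\to\infty$.

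## 5. Numerical Illustration

Table 1 evaluates the formulas for the recommended Gaussian rule and for $q^*_{4.34}$. Both select a null SNP with probability about $2.8\times10^{-4}$.

**Table 1.** Selection probabilities and corrected z-scores.

| z-score | Gaussian $q$ | Gaussian $\delta$ | Screened $\delta^+$ | Logistic $q^*$ | Logistic $\delta$ |
|---|---|---|---|---|---|
| 2.56 | 0.001 | −4.01 | 0 | 0.002 | 0.01 |
| 3.06 | 0.023 | −1.69 | 0 | 0.009 | 0.03 |
| 3.56 | 0.159 | 0.51 | 0.51 | 0.044 | 0.16 |
| 4.06 | 0.500 | 2.46 | 2.46 | 0.236 | 0.96 |
| 4.56 | 0.841 | 3.98 | 3.98 | 0.727 | 3.31 |
| 5.06 | 0.977 | 4.95 | 4.95 | 0.967 | 4.89 |

For $\lambda=4.06$, $\eta=0.5$, and $a=3.56$, the bracket in (5) is approximately
$$
\frac{0.1587\times2.699\times10^{-3}}{1.410\times10^{-4}}\approx3.04 .
$$
Sign screening thus reduces the asymptotic variance more than ninefold in the weak instrument limit. Strong instruments are rarely reversed, so little gain should be expected when they dominate.

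## 6. Discussion

An exactly unbiased correction for the winner's curse can be admissible, but not after Gaussian randomization. Before selection, the defect can be avoided by adding logistic noise to the chi-squared statistic. After Gaussian selection, the causal estimate can be improved by dropping the SNPs whose sign was reversed. This step needs no tuning and no fitted effect-size distribution, unlike empirical Bayes weighting (Zhao et al. 2019).

The results have three limits. First, admissibility concerns one SNP and one outcome. Summing the loss over three or more coordinates brings in the Stein effect (Hudson 1978). Second, we do not claim that $\delta^+$ is admissible or that $\hat\beta^+$ is efficient, and we have not ranked the causal estimators across different selection rules. Third, we assume independent SNPs and a known error covariance. The comparison in Theorem 5 is asymptotic, and we have run no simulations or data analyses.

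## Appendix A. Proof of Theorem 1

Put $\psi(x)=x^2/2-\log q(x)$. Then $\delta=\psi'$, $\psi\ge x^2/2$, and $p_\mu=e^{\mu x-\psi}/Z_\mu$ for a normalizing constant $Z_\mu$. With $\nu(dm)=\phi(m)F(dm)$, statement 1 is equivalent to
$$
e^{\psi(x)}=\int e^{mx}\,\nu(dm)\quad\text{for all }x,\text{ for some measure }\nu\ge0. \tag{A1}
$$

We use the Bernstein–Widder theorem (Akhiezer 1965, Section 5.5). It states that a continuous function $L$ on $\mathbb R$ is the two-sided Laplace transform of a nonnegative measure if and only if $\sum_{i,k}c_ic_kL(x_i+x_k)\ge0$ for all finite real families $(c_i)$ and $(x_i)$.

### A.1 Construction of a dominating estimator

Suppose that (A1) fails. Choose $c_i$ and $x_i$ with $\sum c_ic_ke^{\psi(x_i+x_k)}<0$, and set
$$
\ell(x)=\sum_{i,k}c_ic_k\mathbf 1\{|x-x_i-x_k|\le s\}.
$$
For small $s>0$, continuity gives $\int\ell e^\psi<0$. On the other hand, for every $\mu$,
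$$
\int\ell(x)e^{\mu x}dx=\Big(\sum_ic_ie^{\mu x_i}\Big)^2\int_{-s}^se^{\mu x}dx\ge0 .
$$

Let $J$ be a compact interval containing the support of $\ell$. Choose $b>0$ so that $\int(\ell+b\mathbf 1_J)e^\psi=0$. Then
$$
g_0(x)=\int_{-\infty}^x(\ell+b\mathbf 1_J)e^\psi
$$
is Lipschitz and vanishes outside $J$. Take $g=tg_0$, where $t>0$ is small enough that $tg_0^2e^{-\psi}\le b$. By (2), for every $\mu$,
$$
\begin{aligned}
\mathbb E(\delta-g-\mu)^2-\mathbb E(\delta-\mu)^2
&=\mathbb E(g^2-2g')\\
&=\frac t{Z_\mu}\int_J\big(tg_0^2e^{-\psi}-2\ell-2b\big)e^{\mu x}dx\\
&\le-\frac{tb}{Z_\mu}\int_Je^{\mu x}dx<0 .
\end{aligned}
$$

The error $W-\omega$ has mean zero and is independent of $X$. Replacing $\delta$ by $\delta-g$ therefore reduces the mean squared error matrix of the pair by a positive multiple of $vv^\top$, where $v=(\sigma_{\hat\gamma},\rho\sigma_{\hat\Gamma})^\top$. This proves all the inadmissibility claims.

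### A.2 Admissibility under the mixture condition

We use the method of Blyth (1951), with a logarithmic cutoff of the kind used for two normal means (James and Stein 1961; Brown 1971). Since $\nu$ need not be smooth, we build the approximating priors by translating its two halves.

**Lemma A.1.** *Suppose that Assumption 2 and (A1) hold. For $0<\epsilon\le1$, let $\nu_\epsilon$ be the image of $\nu$ under the map sending $m\ge0$ to $m-\epsilon$ and $m<0$ to $m+\epsilon$. Put $u_\epsilon(x)=\int e^{mx-\psi(x)}\nu_\epsilon(dm)$. Then, with $C$ independent of $\epsilon$,*
$$
e^{-\epsilon|x|}\le u_\epsilon(x)\le Ce^{-\epsilon|x|},\qquad
|u_\epsilon'(x)|\le C\epsilon e^{-\epsilon|x|}.
$$
*Moreover, $\iint\{\psi'(x)-m\}^2e^{mx-\psi(x)}\nu_\epsilon(dm)\,dx$ is bounded for $\epsilon$ in compact subsets of $(0,1]$.*

*Proof.* We treat $x\ge0$; the other half-line is analogous. Let $P(x)=\int_{m<0}e^{mx-\psi(x)}\nu(dm)$. Then
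$$
u_\epsilon(x)=e^{-\epsilon x}+2\sinh(\epsilon x)P(x).
$$
By (A1), $\nu$ has finite moments of all orders. Since $\psi\ge x^2/2$ and $\psi'$ grows polynomially, $P$ and $|P'|$ are bounded by a polynomial times $e^{-x^2/2}$. Together with $\sinh(\epsilon x)\le\epsilon xe^x$, this gives the displayed bounds.

For the last claim, the probability measure $e^{mx-\psi(x)}\nu(dm)$ has mean $\psi'(x)$ and variance $\psi''(x)$. The part of $\nu$ on $m\ge0$ thus contributes at most $e^{-\epsilon x}\{\psi''(x)+\epsilon^2\}$ to the inner integral. Integration by parts shows that this is integrable over $x\ge0$, uniformly for $\epsilon$ bounded away from zero. The part on $m<0$ contributes at most a polynomial times $e^{x-x^2/2}$. ∎

Write $z=(x,w)$, $\theta=(\mu,\omega)$, and $\Psi(z)=\psi(x)+w^2/2$. The post-selection density is proportional to $k_\theta(z)=e^{\theta\cdot z-\Psi(z)}$. Each problem in Theorem 1 amounts to estimating $B\theta$ by $B\nabla\Psi$ under Euclidean squared loss, for some matrix $B$.

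Suppose that $B\nabla\Psi+g$ has no larger risk at any $\theta$. Expanding the risk and using $\nabla k_\theta=(\theta-\nabla\Psi)k_\theta$ gives
$$
\int|g|^2k_\theta\le2\int g\cdot B\nabla k_\theta,\qquad
\int|g|^2k_\theta\le4\|B\|^2\int|\nabla\Psi-\theta|^2k_\theta . \tag{A2}
$$

Apply Lemma A.1 also to the function $w^2/2$, obtaining $\tilde\nu_\epsilon$ and $\tilde u_\epsilon$. For $T\ge1$, let $H$ be the distribution function that equals $(1+T^{-1}\log\epsilon)^2$ on $[e^{-T},1]$. Define
$$
\Pi=\int\nu_\epsilon\otimes\tilde\nu_\epsilon\,dH(\epsilon),\qquad
M(z)=\int k_\theta(z)\,\Pi(d\theta)=\int u_\epsilon(x)\tilde u_\epsilon(w)\,dH(\epsilon).
$$
By the lemma, $\iint|\nabla\Psi-\theta|^2k_\theta\,dz\,d\Pi<\infty$. The second inequality in (A2) then gives $\int|g|^2M<\infty$, and Fubini's theorem applies to the first. Integrating the first against $\Pi$ and applying the Cauchy–Schwarz inequality yields
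$$
\int|g|^2M\le4\|B\|^2\int\frac{|\nabla M|^2}M. \tag{A3}
$$

Let $r=|x|+|w|$ and
$$
U(r)=\int e^{-\epsilon r}dH(\epsilon)=r\int_0^\infty e^{-\epsilon r}H(\epsilon)\,d\epsilon .
$$
The lemma gives $M\ge U(r)\ge e^{-r}$ and $|\nabla M|\le C|U'(r)|$, with $C$ independent of $T$. On $(e^{-T},1)$ we have $\epsilon H'(\epsilon)=2\sqrt{H(\epsilon)}/T$. A second use of the Cauchy–Schwarz inequality gives
$$
U'(r)^2\le\frac4{T^2}\,\frac{U(r)}r\int_{e^{-T}}^1e^{-\epsilon r}d\epsilon .
$$
Consequently,
$$
\int\frac{|\nabla M|^2}M\le4C^2\int_0^\infty\frac{rU'(r)^2}{U(r)}dr
\le\frac{16C^2}{T^2}\int_{e^{-T}}^1\frac{d\epsilon}\epsilon=\frac{16C^2}T .
$$
Letting $T\to\infty$ in (A3) gives $\int|g|^2e^{-|x|-|w|}=0$. Thus $g=0$ almost everywhere, which proves admissibility. ∎

## Appendix B. Proofs of Theorems 2–4

A normal mixture $f$ extends to an entire function, and its integral representation gives
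$$
|f(x+iy)|\le e^{y^2/2}f(x). \tag{B1}
$$
The next two proofs use zero-free entire functions, as in the classical proof of Cramér's decomposition theorem.

### B.1 Proof of Theorem 2

We first check Assumption 2. Let $\bar z=\mathbb E(Z\mid x+Z\in A)$, so that $q'/q=\bar z/\eta^2$. Jensen's inequality gives $e^{t\bar z}\le e^{t^2\eta^2/2}/q(x)$ for all $t$, and hence $\bar z^2\le2\eta^2\log\{1/q(x)\}$. Also $q(x)\ge ce^{-x^2/\eta^2}$ for some $c>0$, because $(t-x)^2\le2t^2+2x^2$. Thus $q'/q$ grows at most linearly.

The function $q$ extends to an entire function with $|q(x+iy)|\le e^{y^2/(2\eta^2)}$. If $1/q$ were a normal mixture, it would also be entire, so $q$ would have no complex zeros. By Hadamard's factorization theorem, $\log q$ would be a polynomial of degree at most two. Since $q\le1$ on $\mathbb R$, two cases remain.

If $q$ is constant, completeness of the normal location family makes $\mathbf 1_A$ constant almost everywhere. This is excluded by assumption.

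Otherwise $q$ is a multiple of a $N(m,s^2)$ density. Then $A$ has finite measure, and the Fourier transform of $\mathbf 1_A$ is proportional to $e^{im\xi-(s^2-\eta^2)\xi^2/2}$. The Riemann–Lebesgue lemma forces $s>\eta$. Hence $\mathbf 1_A$ equals a multiple of a normal density almost everywhere, which is impossible. ∎

### B.2 Proof of Theorem 3

Let $P=\log\{q/(1-q)\}$. By Theorem 1, we must determine when both
$$
f_1=\frac1q=1+e^{-P}\qquad\text{and}\qquad f_0=\frac1{1-q}=1+e^P
$$
are normal mixtures.

Suppose that $P=a+bx+cx^2/2$ with $|c|\le1$. Then $e^{x^2/2}$ and $e^{x^2/2\pm P}$ are positive multiples of moment generating functions of normal laws, possibly degenerate. So (A1) holds for both rules.

Conversely, suppose that both functions are normal mixtures. Their entire extensions satisfy $(f_0-1)(f_1-1)=1$. Thus $f_0-1$ has no zeros, and $P$ extends to an entire function. Applying (B1) to $f_0$ and $f_1$ gives
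$$
|\operatorname{Re}P(x+iy)|\le|P(x)|+y^2/2+\log3. \tag{B2}
$$
On $\mathbb R$, the derivative $P'=q'/q+q'/(1-q)$ grows polynomially. By (B2), $\operatorname{Re}P$ grows polynomially on $\mathbb C$, so $P$ is a polynomial. For real $x$,
$$
\operatorname{Re}P(x+iy)=P(x)-\frac{P''(x)}2y^2+\frac{P^{(4)}(x)}{24}y^4-\cdots .
$$
Letting $y\to\infty$ in (B2) shows that the terms beyond $y^2$ vanish and that $|P''(x)|\le1$. A bounded polynomial is constant, so $P''=c$ with $|c|\le1$. ∎

### B.3 Proof of Theorem 4

We have $\phi(x)q_\lambda^*(x)=\phi(\lambda)\{1-q_\lambda^*(x)\}$. Substituting $x=\lambda s$ and using dominated convergence gives $\int(1-q^*_\lambda)\sim2\lambda$. This proves the first claim.

For $q\in\mathcal Q_\lambda$, Theorem 1 shows that $1/(\phi q)$ is an even Laplace transform, so it is nondecreasing on $[0,\infty)$. Hence, for $x>0$,
$$
2x\,\phi(x)q(x)\le\pi_0(q)\le\{1+o(1)\}\,2\lambda\phi(\lambda). \tag{B3}
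$$

The supremum in the second claim is nonnegative because $q^*_\lambda\in\mathcal Q_\lambda$. Suppose that it does not tend to zero. Then there are $\epsilon>0$, $\lambda_k\to\infty$, $q_k\in\mathcal Q_{\lambda_k}$, and $x_k\ge0$ with
$$
q_k(x_k)\ge q^*_{\lambda_k}(x_k)+\epsilon .
$$
Use the local coordinate $x=\lambda_k+t/\lambda_k$, and let $t_k$ correspond to $x_k$. Locally uniformly in $t$, we have $q^*_{\lambda_k}(x)\to e^t/(1+e^t)$. For fixed $t$, (B3) gives $\limsup q_k(x)\le e^t$. Since both rules are monotone, the inequalities $q_k(x_k)\ge\epsilon$ and $q^*_{\lambda_k}(x_k)\le1-\epsilon$ keep $t_k$ bounded. We may assume $t_k\to t_0$.

Define
$$
L_k(t)=\frac{\phi(\lambda_k)}{\phi(x)q_k(x)}=\frac{e^{t+t^2/(2\lambda_k^2)}}{q_k(x)} .
$$
Each $L_k$ is a Laplace transform in $t$ and is nondecreasing for $t>-\lambda_k^2$. Also $q_k(x)\ge\epsilon$ for $t\ge t_k$. The $L_k$ are therefore convex and locally uniformly bounded, so a subsequence converges locally uniformly to a function $L$. By the Bernstein–Widder theorem, $L(t)=\int e^{st}\tau(ds)$ for some measure $\tau\ge0$.

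The function $L$ is nondecreasing and $e^{-t}L(t)$ is nonincreasing, so $\tau$ is supported on $[0,1]$. By (B3), $L\ge1$, and letting $t\to-\infty$ gives $\tau(\{0\})\ge1$. Since $q_k\le1$, we have $L(t)\ge e^t$, and letting $t\to\infty$ gives $\tau(\{1\})\ge1$. Thus $L(t)\ge1+e^t$, and
$$
\lim q_k(x_k)=\frac{e^{t_0}}{L(t_0)}\le\frac{e^{t_0}}{1+e^{t_0}}=\lim q^*_{\lambda_k}(x_k).
$$
This is a contradiction. ∎

## Appendix C. Proofs of Lemma 1 and Theorem 5

### C.1 Exact moments after sign screening

For a regular rule, $\delta$ is odd, and $\delta(x)-x$ and $\delta'(x)$ are bounded. The function $\delta^+$ is odd and equals $\max(\delta,0)$ on $[0,\infty)$. It is therefore Lipschitz, with derivative $\delta'\mathbf 1\{x\delta>0\}$ almost everywhere. The difference $\delta^+(x)-x$ is also bounded.

Since $q$ is even, $\mu\{p_\mu(x)-p_\mu(-x)\}\ge0$ for $x>0$. Hence
$$
\mu\,\mathbb E(\delta^+-\delta)=\int_0^\infty(\delta^+-\delta)\,\mu\{p_\mu(x)-p_\mu(-x)\}\,dx\ge0. \tag{C1}
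$$
The risk of $\delta$ minus that of $\delta^+$ equals $\mathbb E\{\delta^2-(\delta^+)^2\}+2\mu\,\mathbb E(\delta^+-\delta)$, which is nonnegative.

We treat the two causal estimators together. For $\hat\beta$, take $h=\delta$, $U_j=N_j-\beta D_j$, and $R_j=D_j$. For $\hat\beta^+$, take $h=\delta^+$ and multiply $U_j$ and $R_j$ by $I_j$.

By Assumption 3, $\sqrt{1-\rho^2}\,W_j=(\beta r_j-\rho)\mu_j+e_j$. Here $e_j$ is independent of $X_j$ and of selection. It has mean zero, variance at least $1-\rho^2$, and bounded third absolute moment. Substitution gives, almost surely,
$$
U_j=r_j\{(\rho-\beta r_j)\xi_j+h(X_j)e_j\},\qquad
R_j=r_j^2\{\mu_jh(X_j)+\xi_j\}, \tag{C2}
$$
where $\xi_j=h(X_j)\{\delta(X_j)-\mu_j\}-h'(X_j)$. By (2), $\mathbb E\xi_j=0$. Thus $\mathbb EU_j=0$, and (C1) gives
$$
\mathbb ER_j=r_j^2\mu_j\,\mathbb Eh(X_j)\ge r_j^2\mu_j^2,
$$
with equality for $h=\delta$. This proves Lemma 1. ∎

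### C.2 Consistency and asymptotic normality

This step follows the argument of Liu et al. (2026, Appendix C). For a regular rule, $p_\mu(x)/\phi(x-\mu)$ is bounded above and away from zero, uniformly in $x$ and $\mu$. Hence $h(X)-\mu$ and $\delta(X)-\mu$ have uniformly bounded moments of each order. Also $\mathbb Eh(X)^2\ge c(1+\mu^2)$, because $\int h^2\phi(x-\mu)\,dx$ is positive, continuous in $\mu$, and asymptotic to $\mu^2$ as $|\mu|\to\infty$. From (C2),
$$
\begin{gathered}
\mathbb EU_j^2\asymp1+\mu_j^2,\qquad
\mathbb E|U_j|^3\le C(1+|\mu_j|)^3,\\
\operatorname{Var}R_j\le C(1+\mu_j^2),\qquad
\mathbb ER_j^2\le C(1+\mu_j^4).
\end{gathered}
$$

The SNPs are independent given $\mathcal S$. Put $s^2=\sum\mathbb EU_j^2\asymp n(1+\kappa)$ and $d=\sum\mathbb ER_j\ge cn\kappa$. The strength condition gives $s/d\to0$. By Chebyshev's inequality, $\sum R_j/d\xrightarrow{p}1$.

Next,
$$
s^{-3}\sum\mathbb E|U_j|^3\le\frac{C\max(1+|\mu_j|)}{s}\to0 .
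$$
Lyapunov's theorem gives $\sum U_j/s\xrightarrow{d}N(0,1)$. The von Bahr–Esseen inequality gives $\mathbb E|\sum(U_j^2-\mathbb EU_j^2)|^{3/2}\le C\sum\mathbb E|U_j|^3$, so $\sum U_j^2/s^2\xrightarrow{p}1$.

The estimation error is $\Delta=\sum U_j/\sum R_j=O_p(s/d)$. Moreover,
$$
\sum R_j^2=O_p\Big(n+\sum\mu_j^4\Big)=o_p(d^2),
$$
so $\Delta^2\sum R_j^2=o_p(s^2)$. The residual sum of squares $\sum(U_j-\Delta R_j)^2$ is therefore $s^2\{1+o_p(1)\}$. Since $s^2/d^2$ equals $V$ or $V^+$ according to the choice of $h$, part 1 follows.

### C.3 Comparison of the asymptotic variances

Screening cannot increase $s^2$, and by Lemma 1 it cannot decrease $d$. Hence $V^+\le V$. For $q_{\lambda,\eta}$ with $\lambda\ge\eta^2$, the event $X\delta(X)<0$ has positive probability by (4). On that event the term $\delta(X)e$ has positive conditional variance given $X$, so $s^2$ strictly decreases. This proves part 2.

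For part 3, the map $\mu\mapsto\mathbb E_\mu\delta^+(X)$ vanishes at zero and has derivative $G=\mathbb E_0[X\delta^+(X)]$ there. If $\max|\mu_j|\to0$, the ratio of the screened to the unscreened value of $d$ tends to $G$. Thus $\liminf V/V^+\ge G^2$.

Finally, $\delta p_0=-p_0'$, so for every $a>0$,
$$
G=2\int_0^\infty x\max\{-p_0'(x),0\}\,dx
\ge-2\int_a^\infty xp_0'(x)\,dx
=2ap_0(a)+2\int_a^\infty p_0 .
$$
Here $p_0=\phi\,q_{\lambda,\eta}/\{2\Phi(-\lambda/\sqrt{1+\eta^2})\}$, and $q_{\lambda,\eta}(x)\ge\Phi\{(a-\lambda)/\eta\}$ for $x\ge a$. This gives (5). ∎
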